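\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

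\title{Query-optimal estimation of smooth families of\\ unitary channels in the limit of high precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography of a unitary channel that is promised to lie in a known compact smooth family with $D$ parameters. The family is fixed and the diamond-norm error $\eps$ tends to zero.
For estimators whose output lies on the manifold of the family, we determine the query complexity exactly to leading order. It is $(\kappa+o(1))/\eps$, where $\kappa$ solves a Fourier concentration problem on the joint numerical range of the generators.
The generators need not commute, and the lower bound allows adaptivity and arbitrary ancillas.

At failure probability $1/3$, the constant $\kappa$ lies between $\Omega(D)$ and $O(D\log D)$, whatever the dimension of the Hilbert space, and both ends occur.
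In particular, the rate $D/\eps$ that Haah, Kothari, O'Donnell, and Tang found for the full unitary group is not universal. Diagonal unitaries need $\Theta(D\log D/\eps)$ queries, although $O(D/\eps)$ suffice if the inverse is available.
Finally, as the failure probability $\eta$ tends to zero, $\kappa/\log(1/\eta)$ is determined within a factor of four by a weak-type norm of the Hilbert transform.
For the full unitary group in dimension $d$ with inverse queries, this norm is $\Theta(\log d)$.
\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter who sets out to characterize a quantum gate usually knows a good deal about it already. It may conserve a charge, or arise from known interactions whose strengths are unknown. Knowledge of this kind confines the gate to a family with $D$ real parameters, where $D$ can be far smaller than the dimension $d$ of the Hilbert space.

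For the family of all unitary channels, Haah, Kothari, O'Donnell, and Tang~\cite{HKOT} proved that estimation to diamond-norm error $\eps$ takes $\Theta(d^2/\eps)$ queries. That is the number of parameters divided by the error. Their algorithm takes powers and roots inside a group, and their lower bound uses a special net of reflections. Is their formula a general law, and what replaces it for an arbitrary family? We answer this for every smooth family, in the limit $\eps\to0$.

The answer depends on a convex body attached to each point of the family. Write $\calU(Z)$ for the channel $\rho\mapsto Z\rho Z^\dagger$. Suppose that near $Z_0$ the family is $Z(\theta)\approx Z_0\exp(-\ii\sum_j\theta_jH_j)$. The \emph{joint numerical range} at $Z_0$ is
\[
K_{Z_0}=\{(\Tr\rho H_1,\dots,\Tr\rho H_D):\rho\text{ a density matrix}\}\subset\RR^D .
\]
For a convex body $K$, let $h_K(p)=\max_{x\in K}\ip xp$ and $\norm p_K=h_K(p)+h_K(-p)$. Define
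\begin{equation}\label{eq:lambda}
\lambda(K,R)=\max\Big\{\int_{\norm p_K\le R}|\wh\psi(p)|^2\rd p\;:\;\psi\in L^2(K),\ \norm\psi_2=1\Big\},
\end{equation}
and let $\kappa(K,\eta)$ be the radius $R$ at which $\lambda(K,R)=1-\eta$.

\begin{theorem}[Exact query complexity]\label{thm:exact}
Let $\calM$ be a compact smooth $D$-parameter family (Definition~\ref{def:family}), and let $0<\eta<1$. Let $Q_\calM(\eps,\eta)$ be the number of queries needed to estimate every channel of $\calM$ to diamond-norm error $\eps$, with failure probability at most $\eta$ and with output on the manifold of the family. Then
\[
\lim_{\eps\to0}\eps\,Q_\calM(\eps,\eta)=\kappa_\calM(\eta):=\max_{Z\in\calM}\kappa(K_Z,\eta).
\]
The lower bound holds for adaptive algorithms with any number of ancillas. The algorithm spends $o(1/\eps)$ queries on a rough estimate and makes all the others in one parallel round.
\end{theorem}

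\noindent The number of parameters determines this limit up to a logarithm.

\begin{theorem}[Number of parameters]\label{thm:dim}
There is a universal constant $C$ such that every compact smooth $D$-parameter family, in any dimension $d$, satisfies
\[
D/3\le\kappa_\calM(1/3)\le CD\log(2D).
\]
For every $D$ there is a family with $\kappa_\calM(1/3)\le CD$.
\end{theorem}

\noindent The logarithm cannot be removed, and it appears for one of the simplest groups.

\begin{theorem}[Diagonal unitaries]\label{thm:diag}
Let $\calM$ be the family of diagonal unitary channels in dimension $D+1$. Then $\kappa_\calM(1/3)=\Theta(D\log(2D))$. If the inverse of the unknown unitary may also be queried, then $O(D/\eps)$ queries suffice at failure probability $1/3$, for all sufficiently small $\eps$.
\end{theorem}

The lower bound of Theorem~\ref{thm:dim} survives inverse queries up to a factor of two (Proposition~\ref{prop:inverse}). So, at high precision and failure probability $1/3$, the inverse saves at most a factor of $O(\log(2D))$ on any smooth family, and it can save that much.

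Our last result concerns small failure probabilities. Let $\hh(K)$ be the least constant such that
\begin{equation}\label{eq:weak}
\Pr_{|\zeta|=1}\big[\norm{\Real f(\zeta)}_K>1\big]\le\hh(K)\,\E_{|\zeta|=1}h_K(\Imag f(\zeta))
\end{equation}
for every $\CC^D$-valued $f$ that is holomorphic near the closed unit disc and has $f(0)=0$. Here $\zeta$ is uniform on the circle. If $K=-K$, then $\hh(K)$ is twice the weak-type $(1,1)$ norm of the periodic Hilbert transform on mean-zero functions with values in $(\RR^D,\norm\cdot_K)$.

\begin{theorem}[Failure probability]\label{thm:conf}
Let $\calM$ be a compact smooth family and let $\hh_\calM=\sup_{Z\in\calM}\hh(K_Z)$. Then
\[
\kappa_\calM(\eta)\ge\frac{\hh_\calM}8\log\frac1{4\eta}\quad\text{for all }\eta<\tfrac14,
\qquad\text{and}\qquad
\limsup_{\eta\to0}\frac{\kappa_\calM(\eta)}{\log(1/\eta)}\le\frac{\hh_\calM}2 .
\]
For the family of all unitary channels in dimension $d\ge2$, with inverse queries allowed, the query complexity is $\Theta(\log d\cdot\log(1/\eta)/\eps)$ in the limit where first $\eps\to0$ and then $\eta\to0$.
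\end{theorem}

\noindent Thus $O((d^2+\log(1/\eta))/\eps)$ queries do not suffice for unitary tomography, even with the inverse.

\paragraph{Notation.}
Logarithms are natural, and $|\theta|$ is the Euclidean norm. A convex body is compact and convex with nonempty interior. The Fourier transform is $\wh\psi(p)=(2\pi)^{-D/2}\int\psi(x)e^{-\ii\ip xp}\rd x$.

\subsection{Preliminaries: Families and numerical ranges}\label{sec:prelim}

The proofs for this subsection are in Appendix~\ref{app:proofs}.

\begin{definition}\label{def:family}
Let $\calN$ be a smooth embedded submanifold, of dimension $D\ge1$, of the group of unitary channels on $\CC^d$. A \emph{compact smooth $D$-parameter family} is a nonempty compact set $\calM\subset\calN$ that is the closure of its interior in $\calN$. We call $\calN$ the \emph{manifold of the family}.
\end{definition}

Any closed subgroup of positive dimension is an example, with $\calM=\calN$. A \emph{chart} is a smooth map $\theta\mapsto Z(\theta)$ into the unitary matrices such that $\theta\mapsto\calU(Z(\theta))$ is a diffeomorphism onto an open subset of $\calN$. If $Z(0)=Z_0$, we put
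\[
H_j=\ii Z_0^\dagger\,\partial_jZ(0),\qquad H(\theta)=\textstyle\sum_j\theta_jH_j,\qquad K=K_{Z_0}.
\]
Then $h_K(\theta)$ is the largest eigenvalue of $H(\theta)$, and $\norm\theta_K$ is the difference between its extreme eigenvalues. Since $H(\theta)$ is a scalar only when $\theta=0$, the set $K$ is a convex body. A change of chart transforms $K$ affinely. In particular, changing the global phase of $Z(\theta)$ translates $K$.

\begin{proposition}\label{prop:local}
Each $Z_0\in\calM$ has a chart with $Z(0)=Z_0$ in which the following hold for small $\theta,\theta'$ and $r$. The implied constants depend only on the family.
\begin{enumerate}
\item[(a)] $Z(\theta)=Z_0e^{-\ii H(\theta)}+O(|\theta|^2)$.
\item[(b)] $\norm{\calU(Z(\theta))-\calU(Z(\theta'))}_\diamond=(1+O(|\theta|+|\theta'|))\norm{\theta-\theta'}_K$.
\item[(c)] Every point of $\calN$ within distance $r$ of $\calU(Z_0)$ is $\calU(Z(\theta))$ for some $|\theta|=O(r)$.
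\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:lambda}
Let $K\subset\RR^D$ be a convex body.
\begin{enumerate}
\item[(a)] $\lambda(K,R)\le(2\pi)^{-D}\vol(K)\vol\{p:\norm p_K\le R\}$.
\item[(b)] As $R$ runs over $(0,\infty)$, $\lambda(K,R)$ increases strictly and continuously from $0$ to $1$.
\item[(c)] $\kappa(K,\eta)$ is affinely invariant and jointly continuous. If $K\subset K'\subset(1+\delta)K$, then $\kappa(K,\eta)$ and $\kappa(K',\eta)$ differ by a factor of at most $1+\delta$.
\item[(d)] Let $\Phi$ be the Fourier transform of a Hilbert-space-valued $L^2$ function supported in $tK$. Then for every $\theta_0$ and $r$,
\[
\int_{\norm{\theta-\theta_0}_K\le r}\norm{\Phi(\theta)}^2\rd\theta\le\lambda(K,tr)\norm\Phi_2^2 .
\]
\end{enumerate}
\end{proposition}

We also use the Paley--Wiener theorem~\cite[Theorem~7.3.1]{Hor} in the following form. Suppose that an entire function $\Phi$ is square integrable on $\RR^D$ and satisfies $|\Phi(z)|\le C(1+|z|)^Ne^{h_K(\Imag z)}$. Then $\Phi$ is the Fourier transform of a function in $L^2(K)$. For vector-valued $\Phi$ we apply this to each coordinate.

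\subsection{The estimation task}

An algorithm may apply the unknown channel $\calU(Z)\in\calM$ to any $d$-dimensional register. Between queries it may perform arbitrary operations, including measurements, and we count queries in the worst case. Its output is a classical description of a point of $\calN$. An output outside $\calN$ can be moved to a nearest point of $\calM$, which at most doubles the error. So allowing such outputs changes our limits by at most a factor of two.

Let $Q^\pm_\calM(\eps,\eta)$ be the query complexity when $\calU(Z^\dagger)$ is also available. This model needs no separate theory.

\begin{proposition}\label{prop:inverse}
Put $\kappa^\pm=\max_{Z\in\calM}\kappa(K_Z-K_Z,\eta)$. As $\eps\to0$, every limit point of $\eps\,Q^\pm_\calM(\eps,\eta)$ lies in $[\kappa^\pm/2,\kappa^\pm]$.
\end{proposition}

\subsection{Prior work}

\paragraph{Tomography of general unitaries.}
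The bound $\Theta(d^2/\eps)$ of~\cite{HKOT} has since been attained with parallel queries by He, Li, and Yang~\cite{HLY}, and up to a logarithm by Scully and Zhou~\cite{SZ}. The optimal dependence on the failure probability with forward queries is found in~\cite{QFT}, by a lower bound that does not allow inverses. These results are uniform in $d$ and $\eps$, which ours are not.

\paragraph{Structured unitaries.}
Grewal and Liang~\cite{GL} treat unitaries whose Pauli spectrum lies in a subgroup of size $2^k$, with a cost nearly linear in $2^k/\eps$. Diagonal unitaries on $k$ qubits belong to this class, so by Theorem~\ref{thm:diag} forward queries must pay a further factor of $k$. Covariant channels are treated in~\cite{YOPG}. Both works rely on algebraic structure, and we assume none.

\paragraph{Comparison to quantum metrology.}
This is the closest line of work. For a single phase, Imai and Hayashi~\cite{IH} identified the limiting error distributions with Fourier transforms of functions on an interval. In that case \eqref{eq:lambda} is the concentration problem of Slepian and Pollak~\cite{SP}. G\'orecki, Demkowicz-Dobrza\'nski, Wiseman, and Berry~\cite{GDWB} proved the sharp single-parameter bound on the mean squared error of adaptive protocols. Section~\ref{sec:lower} borrows their device of a band-limited prior. G\'orecki and Demkowicz-Dobrza\'nski~\cite{GD1,GD2} analyzed multiple phases through an eigenvalue problem on a polytope, and gave bounds and examples for general generators. We know of no earlier exact limit for arbitrary smooth families with noncommuting generators.

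\paragraph{Inverse queries.}
Tang and Wright~\cite{TW} showed that amplitude estimation can be polynomially harder without the inverse, and Chen~\cite{Chen} studied the same question for state estimation. Those tasks ask for only part of the unknown unitary. Buhrman, Newman, R\"ohrig, and de Wolf~\cite{BNRW} recover $n$ noisy bits with $O(n)$ quantum queries, using inverses, where classical algorithms need order $n\log n$. Theorem~\ref{thm:diag} shows that for continuous phases the logarithm returns once inverses are withheld.

\paragraph{Tools from analysis.}
The upper bound in Theorem~\ref{thm:dim} rests on Bizeul's $MM^*$ estimate~\cite{Biz}. We use it as Banaszczyk~\cite{Ban} used Pisier's estimate for lattices. Building band-limited functions from plurisubharmonic weights is an idea we take from Nazarov's work on the Bourgain--Milman theorem~\cite{Naz}. The duality between conjugate-function inequalities and subharmonic functions is classical~\cite{Gam}.

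\subsection{Techniques}

\paragraph{Making the generators commute.}
After a rough estimate, the remaining uncertainty is a small rotation $e^{-\ii H(\theta)}$. Take a state in which the generators have expectations $x\in K$. The rotation multiplies it by the phase $e^{-\ii\ip x\theta}$ and leaks probability $O(|\theta|^2)$. Over $Q$ fresh copies the phases add coherently, while the leaked probability is only $O(Q|\theta|^2)$. The algorithm can therefore query every point of $K$ as if it were a joint eigenvalue. No group structure is involved.

\paragraph{Lower bound.}
The final state of any algorithm is an entire function of $\theta$, and its growth is controlled by $h_K$. Its spectrum therefore lies in $QK$, even when the generators do not commute. Each measurement outcome then defines a band-limited function, and \eqref{eq:lambda} limits how well that function concentrates.

\paragraph{The logarithm.}
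Forward queries to a diagonal unitary produce only nonnegative frequencies. A function with one-sided spectrum cannot vanish on an interval. So a phase that receives $m/\eps$ queries on average is estimated badly with probability at least $e^{-O(m)}$, and getting all $D$ phases right forces $m=\Omega(\log D)$.

\paragraph{The Hilbert transform.}
An estimator that rarely fails yields a band-limited function that equals $1$ at the origin and is tiny outside a ball. We test its logarithm on analytic discs. A disc with small imaginary part and large real part obstructs the existence of such a function. Poletsky's theorem shows that there is no other obstruction.

\subsection{Discussion}

\paragraph{Limitations.}
Theorem~\ref{thm:exact} is asymptotic, and the rate of convergence depends on the family. It does not replace the uniform bound of~\cite{HKOT}. For Hamiltonians with arbitrarily fast control, the upper bound does hold for all $\eps$ (Corollary~\ref{cor:ham}). We make no claim about gate complexity.

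\paragraph{The logarithm in the presence of inverses.}
With inverse queries we were unable to close the gap between $D$ and $D\log D$ for general families. The question is whether $\kappa(K,1/3)=O(D)$ for every symmetric convex body. By Proposition~\ref{prop:flat}, a positive answer would imply the linear flatness theorem for symmetric bodies, which was proved only very recently~\cite{Flat}. Linear flatness also holds for nonsymmetric bodies, where Theorem~\ref{thm:diag} shows that the bound on $\kappa$ fails.

\section{Estimation using $(\kappa+o(1))/\eps$ applications}\label{sec:upper}

The main step is a measurement whose error distribution can be any $|\wh\psi|^2$ with $\psi\in L^2(K)$. Its final Fourier transform is as in Jordan's gradient estimation~\cite{Jor}.

\begin{lemma}\label{lem:readout}
Let $H_1,\dots,H_D$ be Hermitian matrices whose joint numerical range is a convex body $K$, and let $\psi\in L^2(K)$ be a unit vector. For every $Q$ there is an algorithm that makes $Q$ parallel queries to a unitary $W$ and outputs $\wh\theta\in\RR^D$, with the following guarantee. If $W=e^{-\ii H(\theta)}+O(|\theta|^2)$ up to a global phase, then the law of $Q(\theta-\wh\theta)$ is within
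\[
O\big(\sqrt{Q|\theta|^2+|\theta|}\big)
\]
of $|\wh\psi|^2$ in total variation distance. The implied constant depends only on $D$, on $\max_j\norm{H_j}$, and on the constant in the hypothesis.
\end{lemma}

\begin{proof}
We may assume that $Q|\theta|^2+|\theta|$ is less than a small constant, and that the global phase is trivial. Partition $K$ into finitely many measurable cells of diameter at most $1/Q$. For each cell, choose a density matrix whose vector of expectations lies in the cell, and purify it. This gives unit vectors $v_x\in\CC^d\otimes\CC^d$, constant on cells, with
\[
\langle v_x|W\otimes I|v_x\rangle=\exp\big(-\ii\ip x\theta+O(|\theta|^2+|\theta|/Q)\big).
\]
Let $J$ be the isometry that sends $f\in L^2(K)$ to the function $x\mapsto f(x)\,v_x^{\otimes Q}$. The algorithm prepares $J\psi$ and applies $W$ to the first half of each of the $Q$ pairs. The register holding $x$ stays in the span of the restrictions of $\psi$ to the cells, so a finite-dimensional register suffices.

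Put $\psi_\theta(x)=e^{-\ii Q\ip x\theta}\psi(x)$. The resulting state has inner product
\[
\int_K|\psi(x)|^2\,e^{\ii Q\ip x\theta}\langle v_x|W\otimes I|v_x\rangle^Q\rd x=1+O(Q|\theta|^2+|\theta|)
\]
with $J\psi_\theta$. The two states are therefore within the claimed bound in trace distance.

The algorithm tests whether its state lies in the range of $J$, and outputs $0$ if it does not. Otherwise it undoes $J$, measures the Fourier variable $p$, and outputs $\wh\theta=-p/Q$. On $J\psi_\theta$, the outcome has density $|\wh\psi(p+Q\theta)|^2$. Hence $Q(\theta-\wh\theta)=p+Q\theta$ has density $|\wh\psi|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, upper bound]
Fix $R>\kappa_\calM(\eta)$. By Proposition~\ref{prop:lambda}(c) and compactness, there are $R'<R$ and $\eta'<\eta$ such that $\kappa(K_Z,\eta')\le R'$ for all $Z\in\calM$.

First run the algorithm of~\cite{HKOT} with error $\eps^{2/3}$ and failure probability $(\eta-\eta')/2$. This takes $O(\eps^{-2/3})$ queries, since $d$, $\eta$ and $\eta'$ are fixed. Let $Z_0$ be a point of $\calM$ nearest to its output, and put $K=K_{Z_0}$. If this step succeeds, Proposition~\ref{prop:local}(c) shows that the unknown channel is $\calU(Z(\theta))$, in the chart at $Z_0$, with $|\theta|=O(\eps^{2/3})$.

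Next apply Lemma~\ref{lem:readout} to $W=Z_0^\dagger Z(\theta)$, with $Q=\lceil R/\eps\rceil$ and with $\psi$ attaining $\lambda(K,R')$. Its hypothesis is Proposition~\ref{prop:local}(a), and $Q|\theta|^2+|\theta|=O(\eps^{1/3})$. Thus
\[
\norm{\theta-\wh\theta}_K\le R'/Q\le(R'/R)\,\eps
\]
except with probability $\eta'+O(\eps^{1/6})$.

Output $\calU(Z(\wh\theta))$, or $\calU(Z_0)$ if $\wh\theta$ is outside the chart. For small $\eps$, Proposition~\ref{prop:local}(b) shows that the error is at most $\eps$ except with probability at most $\eta$. The total number of queries is $R/\eps+o(1/\eps)$.
\end{proof}

In continuous time the rough estimate is unnecessary.

\begin{corollary}\label{cor:ham}
Let $H_1,\dots,H_D$ and $K$ be as in Lemma~\ref{lem:readout}. Let $\eps,\Lambda>0$ and $R>\kappa(K,\eta)$. Suppose that $|\theta|\le\Lambda$ and that $e^{-\ii\tau H(\theta)}$ can be applied for arbitrarily small $\tau>0$. Then total evolution time $R/\eps$ suffices to find $\wh\theta$ with $\norm{\wh\theta-\theta}_K\le\eps$, except with probability at most $\eta$.
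\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:readout} to the parameter $\tau\theta$, with $\tau=R/(\eps Q)$ and with $\psi$ attaining $\lambda(K,R)>1-\eta$. The total variation error tends to zero as $Q\to\infty$, uniformly over $|\theta|\le\Lambda$.
\end{proof}

\section{The matching lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, lower bound]
Suppose that along a sequence $\eps\to0$ there are algorithms with $Q=\lfloor R/\eps\rfloor$ queries, error $\eps$, and failure probability at most $\eta$. Fix $Z_0$ in the interior of $\calM$ and put $K=K_{Z_0}$. We show that $R\ge\kappa(K,\eta)$. By continuity, this gives $R\ge\kappa_\calM(\eta)$.

Choose the global phase of the chart so that $0$ is in the interior of $K$, and fix $\delta\in(0,1)$. We round the output to a finite net in $\calN$, which increases the error to at most $(1+\delta)\eps$. After deferring measurements, the algorithm consists of fixed unitaries interleaved with $Q$ queries, followed by a projective measurement $\{\Pi_o\}$ with finitely many outcomes.

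\emph{The final state is band-limited.}
For $z\in\CC^D$, let $\Psi(z)$ be the final vector when each query applies $Z_0e^{-\ii H(z)}$. This is an entire function of $z$, and it has norm $1$ when $z$ is real. The Lie product formula gives
\[
\norm{e^{-\ii H(\theta+\ii y)}}=\norm{e^{-\ii H(\theta)+H(y)}}\le e^{h_K(y)},
\]
so $\norm{\Psi(z)}\le e^{Qh_K(\Imag z)}$.

Let $a$ be the Fourier transform of a fixed smooth function supported in $K$, normalized so that $\norm a_2=1$. Define
\[
a_Q(\theta)=(\delta Q)^{D/2}a(\delta Q\theta),\qquad\Phi(\theta)=a_Q(\theta)\Psi(\theta).
\]
Then $\norm\Phi_2=1$. By the Paley--Wiener theorem, $\Phi$ is the Fourier transform of a function supported in $(1+\delta)QK$.

\emph{Success forces concentration.}
Choose $L$ so that $\int_{|\theta|>L}|a|^2\le\delta$, and let $S=\{\theta:|\theta|\le L/(\delta Q)\}$. For small $\eps$, every $\theta\in S$ gives a channel $\calU(Z(\theta))\in\calM$. By Proposition~\ref{prop:local}(a), the final state on that input differs from $\Psi(\theta)$ by $O(Q|\theta|^2)=o(1)$.

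Suppose that the output $o$ is within $(1+\delta)\eps$ of $\calU(Z(\theta))$. By Proposition~\ref{prop:local}(b) and (c), it has a coordinate $\theta_o$ in the chart, and $\norm{\theta-\theta_o}_K\le(1+2\delta)\eps$. We integrate the success probability against $|a_Q|^2$ over $S$. Summing over the outputs that lie in the chart, and using Proposition~\ref{prop:lambda}(d), we get
\begin{align*}
(1-\delta)(1-\eta-o(1))
&\le\sum_o\int_{\norm{\theta-\theta_o}_K\le(1+2\delta)\eps}\norm{\Pi_o\Phi(\theta)}^2\rd\theta\\
&\le\lambda\big(K,(1+\delta)(1+2\delta)R\big)\sum_o\norm{\Pi_o\Phi}_2^2 .
\end{align*}
The last sum is at most $1$. Letting $\eps\to0$ and then $\delta\to0$ gives $\lambda(K,R)\ge1-\eta$.
\end{proof}

\section{Dependence on the number of parameters}\label{sec:dim}

We will use the following observation twice. If a unit vector has probability at most $q$ outside a set, then truncating it to that set and renormalizing moves it by at most $\sqrt q$ in trace distance.

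\subsection{Bounds for general families}

Let $G$ be a standard Gaussian vector in $\RR^D$. For a convex body with $0$ in its interior, let $g_K(x)=\inf\{t>0:x\in tK\}$.

\begin{theorem}[Bizeul~\cite{Biz}]\label{thm:biz}
Every convex body in $\RR^D$ has an affine image $K$, with $0$ in its interior, such that $\E g_K(G)\cdot\E h_K(G)\le CD\log(2D)$. The constant $C$ is universal.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The unit ball of $\norm\cdot_K$ is the polar body $(K-K)^\circ$. The Brunn--Minkowski inequality gives $\vol(K)\le2^{-D}\vol(K-K)$. The Blaschke--Santal\'o inequality bounds $\vol(K-K)\vol((K-K)^\circ)$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/D)^D$. So Proposition~\ref{prop:lambda}(a) gives
\[
\lambda(K,R)\le\Big(\frac{eR}{2D}\Big)^D .
\]
Hence every convex body satisfies $\kappa(K,1/3)\ge\frac2e\cdot\frac23D\ge D/3$.

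For the upper bound, suppose that $0$ is in the interior of $K$. Put $\alpha=\E g_K(G)$, $\beta=\E h_K(G)$ and $s=1/(36\alpha)$. Let $\varphi$ be the square root of the density of $sG$, so that $|\wh\varphi|^2$ is the density of $G/(2s)$. By Markov's inequality,
\[
\Pr[sG\notin K]\le\tfrac1{36},\qquad\Pr\big[\norm{G/(2s)}_K>216\alpha\beta\big]\le\tfrac16 .
\]
Truncating $\varphi$ to $K$ changes the second probability by at most $1/6$. Therefore
\begin{equation}\label{eq:gauss}
\kappa(K,1/3)\le216\,\alpha\beta .
\end{equation}
The upper bound now follows from affine invariance and Theorem~\ref{thm:biz}.

For the last assertion, take anticommuting traceless Hermitian unitaries $H_1,\dots,H_D$. The eigenvalues of $H(\theta)$ are $\pm|\theta|$, so $K$ is the Euclidean unit ball. In this case \eqref{eq:gauss} gives $\kappa(K,1/3)\le216D$. By continuity, the family $\{\calU(e^{-\ii H(\theta)}):|\theta|\le r\}$ has $\kappa_\calM(1/3)\le217D$ when $r$ is small.
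\end{proof}

For the full unitary group, $G$ is a traceless Gaussian Hermitian matrix. Then $\beta=\E\lambda_{\max}(G)=O(\sqrt d)$ and $\alpha=d\beta$. So \eqref{eq:gauss} recovers the rate $d^2/\eps$ of~\cite{HKOT} in the limit.

\subsection{Bounds for diagonal unitaries}

We need a quantitative version of the fact that a function in a Hardy space cannot vanish on an interval.

\begin{lemma}\label{lem:hardy}
Let $f$ be a Hilbert-space-valued function supported in $[0,\infty)$, with $\norm f_2\le1$. If $\int_{|p|>1}\norm{\wh f(p)}^2\rd p\le\tau^2$ for some $0<\tau\le1$, then
\[
\int_0^\infty e^{-2x}\norm{f(x)}^2\rd x\le2\tau .
\]
\end{lemma}

\begin{proof}
The function $\wh f$ belongs to the Hardy space $H^2$ of the lower half-plane. Let $\omega(z)$ be the harmonic measure of $[-1,1]$ seen from $z$. Let $w$ be a bounded holomorphic function with $|w(z)|=\tau^{\omega(z)-1/2}$.

On the real line, $|w|^2$ equals $\tau$ on $[-1,1]$ and $1/\tau$ elsewhere. Hence $w\wh f$ has squared $H^2$ norm at most $2\tau$. On the line $\Imag z=-1$ we have $\omega\le1/2$, and so $|w|\ge1$. It follows that $\int\norm{\wh f(p-\ii)}^2\rd p\le2\tau$. By Plancherel's theorem, this is the claim.
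\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
We use the chart $Z_0\diag(1,e^{-\ii\theta_1},\dots,e^{-\ii\theta_D})$. At every point of the family, $K$ is the simplex $\{x\ge0:\sum_jx_j\le1\}$, and $\norm p_\infty\le\norm p_K\le2\norm p_\infty$.

\emph{Forward queries.}
By Theorem~\ref{thm:dim}, it suffices to prove the lower bound for large $D$. Let $R=\kappa(K,1/3)$. After rescaling, there is a unit vector $\psi$ supported in $RK$ such that $|\wh\psi|^2$ gives mass at least $2/3$ to $[-1,1]^D$.

Let $P_j$ be the projection onto $|p_j|\le1$. Define
\[
\psi_j=\prod_{i\ne j}P_i\,\psi,\qquad\tau_j=\norm{(I-P_j)\psi_j}_2,\qquad m_j=\int x_j|\psi(x)|^2\rd x .
\]
The number $\tau_j^2$ is the probability that $j$ is the only coordinate with $|p_j|>1$. These events are disjoint, so $\sum_j\tau_j^2\le1$. Also $\sum_jm_j\le R$. Hence some $j$ satisfies both $\tau_j^2\le3/D$ and $m_j\le3R/D$.

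Regard $\psi_j$ as a function $f$ of $x_j$ with values in $L^2(\RR^{D-1})$. Then $\norm f_2^2\ge2/3$. The projections that define $\psi_j$ act only on the other variables, so $\norm{f(x_j)}\le\norm{\psi(x_j,\cdot)}$. Thus $f$ is supported in $[0,\infty)$. By Markov's inequality, it has mass at most $1/3$ beyond $9R/D$, and hence mass at least $1/3$ on $[0,9R/D]$. Lemma~\ref{lem:hardy} now gives
\[
\tfrac13e^{-18R/D}\le2\sqrt{3/D},
\]
that is, $R\ge\frac D{36}\log\frac D{108}$.

\emph{Inverse queries.}
The body $K'=K-K$ contains the unit ball of $\ell_1$, and $\norm p_{K'}\le4\norm p_\infty$. Let $\wh\varphi(p)=\prod_j\cos(\pi p_j/2)$ on $[-1,1]^D$, and let it vanish elsewhere. This is a unit vector.

Under $|\varphi|^2$, each coordinate has second moment $\pi^2/4$. So $\norm x_1\le t:=9\pi D/2$ except with probability at most $1/9$. Truncating $\varphi$ gives a unit vector supported in $tK'$ whose Fourier transform has mass at least $2/3$ on $\{\norm p_{K'}\le4\}$. Therefore $\kappa(K',1/3)\le4t=18\pi D$, and Proposition~\ref{prop:inverse} completes the proof.
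\end{proof}

We end this section with the link to flatness mentioned in the introduction.

\begin{proposition}\label{prop:flat}
Let $L\subset\RR^D$ be a full-rank lattice with dual $L^*$. If $\norm l_K>2\kappa(K,1/3)$ for every nonzero $l\in L$, then $2K+2\pi L^*=\RR^D$.
\end{proposition}

\begin{proof}
Let $R=\kappa(K,1/3)$ and let $\psi$ attain $\lambda(K,R)$. Let $\mu$ be the normalized measure of the image of $K$ in the torus $\RR^D/2\pi L^*$. Up to a common factor, the numbers $\wh\psi(p+l)$, $l\in L$, are the Fourier coefficients of a function supported on that image. By Cauchy--Schwarz,
\[
|\wh\psi(p)|^2\le\mu\sum_{l\in L}|\wh\psi(p+l)|^2 .
\]
Integrate over $\{\norm p_K\le R\}$, whose translates by $L$ are disjoint. This gives $\mu\ge2/3$. The sum of a set of measure greater than $1/2$ with itself is the whole torus.
\end{proof}

\section{Dependence on the failure probability}\label{sec:conf}

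Since $\E\Imag f=0$ in \eqref{eq:weak}, the constant $\hh(K)$ is unchanged by translations of $K$. It is also linearly invariant. We therefore assume throughout that $0$ is in the interior of $K$. Kolmogorov's weak-type inequality, applied to each coordinate, shows that $\hh(K)$ is finite.

\subsection{Analytic discs and band-limited functions}

\begin{lemma}\label{lem:conflower}
For $\eta<1/4$, we have $\kappa(K,\eta)\ge\frac18\hh(K)\log\frac1{4\eta}$.
\end{lemma}

\begin{proof}
Let $R=\kappa(K,\eta)$, let $\psi$ attain $\lambda(K,R)$, and define $k>0$ by $e^{-k}=2\sqrt\eta$. Consider the entire function
\[
F(z)=\int_K|\psi(x)|^2e^{-\ii\ip xz}\rd x .
\]
It satisfies $F(0)=1$ and $|F(z)|\le e^{h_K(\Imag z)}$.

For real $\theta$, the number $F(\theta)$ is the inner product of $\wh\psi$ with its translate by $\theta$. If $\norm\theta_K>2R$, these two unit vectors have mass $1-\eta$ on disjoint sets. Hence $|F(\theta)|\le2\sqrt\eta=e^{-k}$.

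We extend this bound to complex arguments. Fix $\theta$ with $\norm\theta_K>2R$, and fix $y\in\RR^D$. The function
\[
\zeta\mapsto F(\theta+\zeta y)\,e^{\ii\zeta h_K(y)}
\]
is bounded by $1$ on the upper half-plane. By convexity, $\norm{\theta+ty}_K>2R$ either for all $t\ge0$ or for all $t\le0$. On that half-line the function is bounded by $e^{-k}$. Each half-line has harmonic measure $1/2$ seen from $\ii$. Thus, for all $z\in\CC^D$,
\[
\log|F(z)|\le h_K(\Imag z)-\tfrac k2\,\mathbf 1\big[\norm{\Real z}_K>2R\big].
\]
Now let $f$ be as in \eqref{eq:weak}. The function $\log|F(2Rf(\zeta))|$ is subharmonic and vanishes at $\zeta=0$. Averaging over the circle gives
\[
0\le2R\,\E h_K(\Imag f)-\tfrac k2\Pr\big[\norm{\Real f}_K>1\big].
\]
Hence $\hh(K)\le4R/k$.
\end{proof}

The converse uses two standard theorems of complex analysis.
\begin{itemize}
\item \emph{Poletsky's theorem}~\cite{Pol}. Let $\phi$ be upper semicontinuous on $\CC^D$. Let $u(z)$ be the infimum of $\E_{|\zeta|=1}\phi(f(\zeta))$ over all $f$ that are holomorphic near the closed unit disc and have $f(0)=z$. Then $u$ is plurisubharmonic or identically $-\infty$.
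\item \emph{The Ohsawa--Takegoshi theorem for a point}~\cite{OT,Dem}. Let $v$ be plurisubharmonic on $\CC^D$, with $v(0)=0$. Then there is an entire function $F$ with $F(0)=1$ and $\int_{\CC^D}|F|^2e^{-v}(1+|z|^2)^{-D-1}\le C_D$, where $C_D$ depends only on $D$.
\end{itemize}

\begin{lemma}\label{lem:confupper}
We have $\limsup_{\eta\to0}\kappa(K,\eta)/\log(1/\eta)\le\hh(K)/2$.
\end{lemma}

\begin{proof}
Write $\hh=\hh(K)$. In this proof, constants may depend on $K$. The function
\[
\phi(z)=\hh\,h_K(\Imag z)-\mathbf 1\big[\norm{\Real z}_K>1\big]
\]
is upper semicontinuous. Let $u$ be the function given by Poletsky's theorem. Constant discs show that $u\le\phi$, and \eqref{eq:weak} then gives $u(0)=0$.

For large $k$, let $F$ be given by the Ohsawa--Takegoshi theorem with $v=2ku$. Fix $\delta>0$, and apply the submean inequality to $|F|^2$ on the ball of radius $1/k$ about $z$. For all large $k$ and all $z$, this yields
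\[
|F(z)|\le Ck^D(1+|z|)^{D+1}\exp\Big(k\hh\,h_K(\Imag z)-k\,\mathbf 1\big[\norm{\Real z}_K>1+\delta\big]\Big).
\]

Let $a$ be the Fourier transform of a fixed smooth function supported in $K$, normalized so that $a(0)=1$. It decays faster than any polynomial on $\RR^D$. By the Paley--Wiener theorem, $\Phi=aF$ is the Fourier transform of an $L^2$ function supported in $(k\hh+1)K$.

Since $\Phi(0)=1$, Cauchy--Schwarz gives $\norm\Phi_2^2\ge ck^{-D}$. On the other hand,
\[
\int_{\norm\theta_K>1+\delta}|\Phi(\theta)|^2\rd\theta\le Ck^{2D}e^{-2k}.
\]
After normalizing and rescaling, we obtain $\kappa(K,Ck^{3D}e^{-2k})\le(1+\delta)(k\hh+1)$. Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

The two inequalities of Theorem~\ref{thm:conf} follow. The first is Lemma~\ref{lem:conflower}. For the second, fix $\delta>0$. By compactness and Proposition~\ref{prop:lambda}(c), there are finitely many points $Z_i\in\calM$ such that $\kappa_\calM(\eta)\le(1+\delta)\max_i\kappa(K_{Z_i},\eta)$ for all $\eta$. Apply Lemma~\ref{lem:confupper} at each of them.

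\subsection{The full unitary group}

By Proposition~\ref{prop:inverse} and the two lemmas above, the following lemma completes the proof of Theorem~\ref{thm:conf}. The logarithmic growth of the matrix-valued Hilbert transform is well known, and we include a proof for completeness.

\begin{lemma}
If $K$ is the joint numerical range of the full unitary group in dimension $d\ge2$, then $\hh(K-K)=\Theta(\log d)$.
\end{lemma}

\begin{proof}
Identify $\RR^D$ with the traceless Hermitian matrices. Then $h_{K-K}(y)=\frac12\norm y_{K-K}$ is the difference between the extreme eigenvalues of $y$. It lies between the operator norm of $y$ and twice that norm.

For the upper bound we use Cotlar's argument. Let $\norm A_q=(\E_{|\zeta|=1}\Tr|A(\zeta)|^q)^{1/q}$. Let $c_q$ be the least constant such that $\norm A_q\le c_q\norm B_q$ whenever $f=A+\ii B$ is holomorphic near the closed disc, $A$ and $B$ are Hermitian, and $f(0)=0$. The identity $\E\Tr f^2=0$ gives $c_2=1$. Applying the definition of $c_q$ to $f^2=(A^2-B^2)+\ii(AB+BA)$ gives
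\[
\norm A_{2q}^2\le\norm B_{2q}^2+2c_q\norm A_{2q}\norm B_{2q},
\]
so $c_{2q}\le2c_q+1$. Hence $c_q<q$ whenever $q$ is a power of two.

Take $q\ge2$ to be the least power of two with $q\ge\log_2d$. The Schatten $q$-norm is then within a factor of two of the operator norm. So the Hilbert transform has norm $O(\log d)$ on $L^q$ with values in the Hermitian matrices under the operator norm. The vector-valued Calder\'on--Zygmund theorem bounds the weak-type $(1,1)$ norm by a universal constant times one plus the $L^q$ norm. (See~\cite[Theorem~5.6.1]{Gra}; the same proof applies on the circle.) This proves the upper bound.

For the lower bound, we may assume that $d>5$. Put $L=\log(d/5)$, $r=1-1/d$ and $\omega=e^{2\pi\ii/d}$. Let $f(\zeta)$ be the traceless part of the diagonal matrix with entries
\[
-\frac1L\log(1-r\omega^j\zeta),\qquad j=1,\dots,d .
\]
These entries have imaginary parts in $[-\pi/(2L),\pi/(2L)]$, so $h_{K-K}(\Imag f)\le\pi/L$. For each $\zeta$ on the circle, $|1-r\omega^j\zeta|$ is at most $5/d$ for some $j$ and at least $1$ for another. Hence $\norm{\Real f(\zeta)}_{K-K}\ge2$ on the whole circle. Then \eqref{eq:weak} gives $\hh(K-K)\ge L/\pi$.
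\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ban} W.~Banaszczyk. Inequalities for convex bodies and polar reciprocal lattices in $\RR^n$ II: Application of $K$-convexity. \emph{Discrete Comput. Geom.} 16, 1996.
\bibitem{Biz} P.~Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.
\bibitem{BNRW} H.~Buhrman, I.~Newman, H.~R\"ohrig, and R.~de Wolf. Robust polynomials and quantum algorithms. \emph{Theory Comput. Syst.} 40, 2007.
\bibitem{Chen} K.~Chen. Inverse-free quantum state estimation with Heisenberg scaling. arXiv:2510.25750, 2025.
\bibitem{Dem} J.-P.~Demailly. On the Ohsawa--Takegoshi--Manivel $L^2$ extension theorem. In \emph{Complex Analysis and Geometry}, Progr. Math. 188, 2000.
\bibitem{Flat} The flatness and subspace flatness conjectures. arXiv:2612.28987, 2026.
\bibitem{Gam} T.~W.~Gamelin. \emph{Uniform Algebras and Jensen Measures}. Cambridge University Press, 1978.
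\bibitem{GD1} W.~G\'orecki and R.~Demkowicz-Dobrza\'nski. Multiple-phase quantum interferometry: Real and apparent gains of measuring all the phases simultaneously. \emph{Phys. Rev. Lett.} 128, 040504, 2022.
\bibitem{GD2} W.~G\'orecki and R.~Demkowicz-Dobrza\'nski. Multiparameter quantum metrology in the Heisenberg limit regime: Many-repetition scenario versus full optimization. \emph{Phys. Rev. A} 106, 022424, 2022.
\bibitem{GDWB} W.~G\'orecki, R.~Demkowicz-Dobrza\'nski, H.~M.~Wiseman, and D.~W.~Berry. $\pi$-corrected Heisenberg limit. \emph{Phys. Rev. Lett.} 124, 030501, 2020.
\bibitem{Gra} L.~Grafakos. \emph{Classical Fourier Analysis}, third edition. Springer, 2014.
\bibitem{GL} S.~Grewal and D.~Liang. Query-optimal estimation of unitary channels via Pauli dimensionality. Preprint, 2025.
\bibitem{HKOT} J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS 2023. arXiv:2302.14066.
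\bibitem{HLY} E.~He, Z.~Li, and Y.~Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145, 2026.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{IH} H.~Imai and M.~Hayashi. Fourier analytic approach to phase estimation in quantum systems. \emph{New J. Phys.} 11, 043034, 2009.
\bibitem{Jor} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95, 050501, 2005.
\bibitem{Naz} F.~Nazarov. The H\"ormander proof of the Bourgain--Milman theorem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, 2012.
\bibitem{OT} T.~Ohsawa and K.~Takegoshi. On the extension of $L^2$ holomorphic functions. \emph{Math. Z.} 195, 1987.
\bibitem{Pol} E.~A.~Poletsky. Plurisubharmonic functions as solutions of variational problems. \emph{Proc. Sympos. Pure Math.} 52, Part 1, 1991.
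\bibitem{QFT} Quantum Fourier transforms over unitary groups. arXiv:2612.37677, 2026.
\bibitem{SZ} N.~Scully and S.~Zhou. Near-optimal parallel unitary process tomography in diamond distance. arXiv:2609.36127, 2026.
\bibitem{SP} D.~Slepian and H.~O.~Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. \emph{Bell Syst. Tech. J.} 40, 1961.
\bibitem{TW} E.~Tang and J.~Wright. Amplitude amplification and estimation require inverses. Preprint, 2025.
\bibitem{YOPG} S.~Yoshida, K.~Okigami, P.~M.~Posta, and D.~Grinko. Optimal learning of covariant quantum states and channels. arXiv:2609.39280, 2026.
\end{thebibliography}

\appendix
\section{Deferred proofs for Section 1}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Cover $\calM$ by compact pieces of finitely many charts, and center a chart at $Z_0$ by translating its parameter. Derivatives up to second order are then uniformly bounded, and the norms $\norm\cdot_K$ are uniformly equivalent to $|\cdot|$. Part (a) is Taylor's theorem.

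For (b), consider $Z(\theta')^\dagger Z(\theta)-e^{-\ii H(\theta-\theta')}$. It vanishes when $\theta=\theta'$, and its derivative in $\theta$ is $O(|\theta|+|\theta'|)$. So it is $O((|\theta|+|\theta'|)|\theta-\theta'|)$. We combine this with two facts from~\cite[Appendix~A]{HKOT}. First, $\norm{\calU(U)-\calU(V)}_\diamond\le2\norm{U-V}$. Second, if the extreme eigenvalues of $H$ differ by $\sigma<\pi$, then $\norm{\calU(e^{-\ii H})-\calU(I)}_\diamond=2\sin(\sigma/2)$.

For (c), the submanifold $\calN$ is embedded, so all its points sufficiently near $\calU(Z_0)$ have small coordinates in the chart. This is uniform in $Z_0$ by compactness. The bound $|\theta|=O(r)$ then follows from (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lambda}]
Let $P$ be multiplication by the indicator of $K$, and let $\Pi_R$ be the Fourier projection onto $\{\norm p_K\le R\}$. The positive operator $P\Pi_RP$ has trace equal to the right side of (a), and $\lambda(K,R)$ is its largest eigenvalue. This proves (a) and shows that the maximum in \eqref{eq:lambda} is attained.

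The same trace formula shows that $P\Pi_RP$ is norm continuous in $R$ and tends to $0$ as $R\to0$. Any fixed $\psi$ shows that $\lambda\to1$ as $R\to\infty$. The Fourier transform of a maximizer is a nonzero entire function, so it has positive mass on every shell. Hence $\lambda$ increases strictly, which proves (b).

Translating $K$ only changes the phase of $\wh\psi$. A linear map acts dually on $p$ and preserves \eqref{eq:lambda}. This gives affine invariance. If $K\subset K'\subset(1+\delta)K$, then $\norm\cdot_K\le\norm\cdot_{K'}\le(1+\delta)\norm\cdot_K$. A function supported in $K$ is supported in $K'$, and one supported in $K'$ can be contracted by $1+\delta$ into $K$. This gives the comparison in (c). Together with (b), it gives joint continuity.

For (d), apply \eqref{eq:lambda} to each coordinate of $\Phi$, after a modulation and a dilation, and sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
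The map $\calU(Z)\mapsto\calU(Z\otimes Z^\dagger)$ is a smooth embedding, so it sends $\calM$ to another compact smooth family. The generators of that family are $H_j\otimes I-I\otimes ZH_jZ^\dagger$, and their joint numerical range is $K_Z-K_Z$.

Since $\norm\cdot_{K-K}=2\norm\cdot_K$, Proposition~\ref{prop:local}(b) shows that the map multiplies small distances by $2+o(1)$. By Theorem~\ref{thm:exact}, estimating $Z$ to error $\eps$ therefore takes $(\kappa^\pm+o(1))/(2\eps)$ queries to $Z\otimes Z^\dagger$. One such query simulates a query to either $Z$ or $Z^\dagger$, and it is simulated by one query to each.
\end{proof}

\end{document}
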